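\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{observation}[theorem]{Observation}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem*{definition}{Definition}
\newcommand{\B}{\mathcal{B}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\uh}{{\upharpoonright}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{Common Information in Coupled Random Sequences}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Mutual dimension measures how much information two coupled random sequences share. We ask what they can both \emph{compute}. Call a set a \emph{base} for a coupling if it is computable from each member of some Martin-L\"of random pair. Let the coupling be the product of a computable sequence of probability measures on $\Sigma\times\Sigma$, with $\Sigma$ finite, whose limit $\alpha$ has positive marginals. If the support of $\alpha$ is disconnected, then every set is a base. If it is connected, we prove that every base is $K$-trivial, and we locate the bases in the Greenberg--Miller--Nies hierarchy of $K$-trivial sets: they include every level below a hypercontractivity exponent $p(\alpha)$ and lie in every level above it. For uniform bits that agree with probability $p\in[1/2,1)$, the exponent is $p$. For computable, strongly positive sequences of measures, the bases form level $1/2$ exactly when the random pairs are independently random.

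We also examine the critical level for i.i.d.\ couplings given by a computable, positive $\alpha$. Unless the mutual dimension is $0$, the bases fall short of this level, the shortfall obeys a cube-root law, and the join of two bases need not be a base.
\end{abstract}

\section{Introduction}

Information theory distinguishes the information that two objects share from the information that can be extracted from each of them. G\'acs and K\"orner \cite{GK} showed that the second quantity, the \emph{common information}, can be negligible even when the mutual information is large. Later quantitative forms of their theorem rest on hypercontractivity \cite{AG,Raz}.

For infinite sequences, the density of shared information is measured by the mutual dimensions $mdim$ and $Mdim$. Case and Lutz \cite{CL} computed these for \emph{coupled random} sequences. Let $\vec\alpha$ be a computable sequence of probability measures on $\Sigma\times\Sigma$ with limit $\alpha$, and let $(R_1,R_2)$ be random for the product of these measures. They proved that
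\begin{equation}\label{eq:CL}
mdim(R_1:R_2)=Mdim(R_1:R_2)=\frac{I(\alpha_1:\alpha_2)}{\log|\Sigma|},
\end{equation}
where the numerator is the Shannon mutual information of $\alpha$. They also found such pairs that have mutual dimension $0$ without being independently random. Their results raise two questions. What can be extracted from both members of a coupled random pair? Does this common information detect the dependence that mutual dimension misses?

The natural objects of extraction are the sets $A\subseteq\N$ with $A\le_T R_1$ and $A\le_T R_2$. We call $A$ a \emph{base} for the coupling if this holds for some random pair. The independent case is well understood. It follows from work of Ku\v cera \cite{Kuc} that there are noncomputable bases, and from work of Hirschfeldt, Nies, and Stephan \cite{HNS} that every base is \emph{$K$-trivial}, meaning that $K(A\uh n)\le K(n)+O(1)$. Bienvenu, Greenberg, Ku\v cera, Nies, and Turetsky \cite{BGKNT} showed that some $K$-trivial sets are not bases. Finally, Greenberg, Miller, and Nies \cite{GMN} introduced a strictly increasing hierarchy of Turing ideals $\B_p$, for rational $0<p\le1$, in which $\B_1$ is the class of $K$-trivial sets. They proved that the bases are exactly the members of $\B_{1/2}$ and that a single pair, the two halves of Chaitin's $\Omega$, witnesses all of them. They obtained the intermediate levels from joins of columns of a single random sequence.

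The purpose of this paper is to treat dependent sequences. Section 2 relates bases to the measures of rectangles. In section 3 we prove our main theorem, Theorem \ref{main}, which covers every coupling in (\ref{eq:CL}) for which $\alpha$ has positive marginals. If the support of $\alpha$ is a disconnected bipartite graph, then every set is a base. Otherwise every base is $K$-trivial, however large the mutual dimension may be, and the class $\B(\vec\alpha)$ of bases satisfies
\[
\B_q\subseteq\B(\vec\alpha)\subseteq\B_r\qquad\text{whenever }q<p(\alpha)<r.
\]
Here $p(\alpha)\in[1/2,1)$ is given by an explicit finite-dimensional formula. For uniform bits that agree with probability $p\in[1/2,1)$, it is $p$ itself. We also answer the second question in section 3. For computable, strongly positive $\vec\alpha$, we have $\B(\vec\alpha)=\B_{1/2}$ if and only if the random pairs are independently random.

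The independent case suggests that an i.i.d.\ coupling should have exactly the members of $\B_{p(\alpha)}$ as its bases. In section 4 we show that this fails for \emph{every} computable, positive $\alpha$ that is not a product. The level $p=p(\alpha)$ is defined by the cost $t^p$, where $t$ is an increment of $\Omega$. We prove that obeying the cost
\[
t^p\,2^{c(\log(1/t))^{1/3}}
\]
guarantees being a base when $c$ is large, but not when $c$ is small. We also find two bases whose join is not a base. Thus, for computable, positive $\alpha$, each structural conclusion of \cite{GMN} (an ideal, a defining cost function, a universal witness) holds exactly when the mutual dimension is $0$.

The computability arguments build on the hungry sets of \cite{HNS,GMN} and on results of Greenberg, Miller, Nies, and Turetsky \cite{GMNT}. The rectangle estimates in section 3 are in essence those of Ahlswede and G\'acs \cite{AG}. Razenshteyn \cite{Raz} applied such estimates to the common information of finite strings, and the same exponent for correlated bits appears in his work. The construction in section 4 follows the second moment method for branching random walks below a barrier, where Jaffuel \cite{Jaf} found a cube-root threshold. The matching obstruction, Lemma \ref{obstruct}, needs a different argument, because it must apply to the arbitrary rectangles that Turing reductions produce.

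\section{Bases and Trees of Rectangles}

Throughout, $\Sigma$ is a finite alphabet with at least two symbols, logarithms are base $2$, and \emph{random} means Martin-L\"of random. We refer to \cite{DH} for background. By a \emph{coupling} we mean a computable probability measure $\nu$ on $\Sigma^\infty\times\Sigma^\infty$ whose marginals $\nu_1,\nu_2$ have no atoms.

\begin{definition}
A pair $(R_1,R_2)$ \emph{witnesses} a set $A$ if $A\le_TR_1$ and $A\le_TR_2$. It witnesses a class of sets if it witnesses every member. A set is a \emph{base} for $\nu$ if some $\nu$-random pair witnesses it. We write $\B(\nu)$ for the class of bases.
\end{definition}

We first review cost functions \cite{Nies}. A \emph{cost function} is a computable function $c(x,s)\ge0$ that is nonincreasing in $x$, nondecreasing in $s$, and zero for $x\ge s$, and whose limit $\underline c(x)=\lim_sc(x,s)$ is finite and tends to $0$. A set \emph{obeys} $c$ if it has a computable approximation $(A_s)$ with $\sum_sc(x_s,s)<\infty$. Here $s$ ranges over the stages with $A_s\ne A_{s-1}$, and $x_s$ is the least place of change. By monotonicity, the sets obeying $c$ are closed under join. A \emph{$c$-test} is a decreasing sequence of uniformly c.e.\ open sets $W_x$ of measure $O(\underline c(x))$. It \emph{captures} the members of $\bigcap_xW_x$.

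Fix a computable, strictly increasing sequence of nonnegative dyadic rationals $\Omega_s$ converging to $\Omega$. We use the Solovay completeness of $\Omega$ in the following form. If $z_s$ is a computable nondecreasing sequence of reals with finite limit $z$, then there is a computable increasing function $f$ with
\begin{equation}\label{eq:solovay}
z-z_{f(x)}=O(\Omega-\Omega_x).
\end{equation}

\begin{definition}
A \emph{gauge} is a computable, nondecreasing, unbounded function $h:\N\to[0,\infty)$. Its cost function is
\[
c_h(x,s)=2^{-h(\lfloor-\log(\Omega_s-\Omega_x)\rfloor)}\qquad(x<s).
\]
The class $\B[h]$ consists of the sets computable from a set that obeys $c_h$. For computable $p\in(0,1]$, we write $\B_p$ for $\B[h]$ with $h(k)=pk$.
\end{definition}

The cost function of $\B_p$ is within a constant factor of $(\Omega_s-\Omega_x)^p$. We use the following known results, in which randomness refers to the uniform measure.

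\begin{theorem}\label{known}
Let $c$ and $d$ be cost functions with positive limits.
\begin{enumerate}
\item \textup{\cite{HNS}} If $A$ is computable from a sequence that is random relative to $A$, then $A$ is $K$-trivial.
\item \textup{\cite{BGKNT}, \cite[Proposition 1.5]{GMNT}} A random sequence captured by a $c$-test computes every set that obeys $c$.
\item \textup{\cite[Theorem 3.4]{Nies}} Every set obeying $c$ obeys $d$ if and only if $\underline d=O(\underline c)$.
\item \textup{\cite[Proposition 2.3]{GMN}} For rational $p\in(0,1]$, the sets obeying $(\Omega_s-\Omega_x)^p$ are closed downward under $\le_T$.
\item \textup{\cite[Theorem 2.1]{GMNT}} If $A$ is $K$-trivial, then there is a c.e.\ set $A'\ge_TA$ that is computable from every random sequence computing $A$.
\item \textup{\cite[Theorem 3.3]{GMNT}} If $\Omega-\Omega_x=O(\underline c(x))$, then there is a c.e.\ set obeying $c$ such that every random sequence computing it is captured by a $c$-test.
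\end{enumerate}
\end{theorem}

By item 4, our $\B_p$ agrees with the class defined in \cite{GMN} for rational $p$.

These results hold for every computable atomless measure $\pi$ on a sequence space, by the standard transfer due to Levin and Kautz (see \cite{DH,BP}). The map sending $X$ to the binary expansion of $\pi\{Y\mid Y<_{\rm lex}X\}$ is a degree-preserving bijection from the $\pi$-random sequences to the uniformly random ones, and it preserves relative randomness. It also carries c.e.\ open sets effectively in both directions, preserving measure, inclusions, and the membership of random points.

Our first lemma says that a test capturing a random point cannot shrink too quickly. Its proof is a simple case of the hungry sets construction.

\begin{lemma}\label{hungry}
Let $\pi$ be a computable atomless measure, and let $W_0\supseteq W_1\supseteq\cdots$ be uniformly c.e.\ open sets that all contain a $\pi$-random point $R$. There is an $\varepsilon>0$ such that $\pi(W_x)\ge\varepsilon(\Omega-\Omega_x)$ for all $x$.
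\end{lemma}

\begin{proof}
We may assume that $\pi$ is uniform. For each $d$, enumerate pairwise disjoint open sets $H_x\subseteq W_x$ as follows. Visit each $x$ infinitely often. At each visit, add to $H_x$ as much as possible of the enumerated but unused part of $W_x$, subject to the quota $\pi(H_x)\le2^{-d}(\Omega_{x+1}-\Omega_x)$.

The union $\bigcup_xH_x$ has measure at most $2^{-d}$, so it omits $R$ for some $d$. If $H_x$ never reaches its quota, then every point of $W_x$ is eventually used. Hence all quotas are reached for this $d$, and $\pi(W_x)\ge\sum_{y\ge x}\pi(H_y)=2^{-d}(\Omega-\Omega_x)$.
\end{proof}

We now show that an upper bound on the measures of rectangles gives an upper bound on the bases.

\begin{theorem}\label{upper}
Let $\nu$ be a coupling, and let $r\in(0,1)$ be computable. Suppose that there is a constant $C$ such that
\begin{equation}\label{eq:rect}
\nu(U\times V)\le C\max\{\nu_1(U),\nu_2(V)\}^{1/r}
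\end{equation}
for all open $U$ and $V$. Then every base for $\nu$ is $K$-trivial and belongs to $\B_r$.
\end{theorem}

\begin{proof}
Let $A=\Phi^{R_1}=\Psi^{R_2}$, where $(R_1,R_2)$ is $\nu$-random. We regard the stage $s$ output of a functional as a string of length at most $s$ that depends on the first $s$ symbols of the oracle and grows with $s$.

We first show that $R_1$ is $\nu_1$-random relative to $A$. Let $(T_k^B)$ be an oracle test with $\nu_1(T_k^B)\le2^{-k}$ for every oracle $B$, and let $T_k^\sigma$ be the part enumerated using only the string $\sigma$. Define the uniformly c.e.\ open sets
\[
H_k=\{(X,Y)\mid X\in T_k^\sigma\text{ for some common prefix }\sigma\text{ of }\Phi^X\text{ and }\Psi^Y\}.
\]
We bound their measures by a partition argument in the spirit of the Christ--Kiselev lemma \cite{CK}. Fix a stage $s$. Let $\tau(Y)=\Psi^Y_s$, and let $\sigma(X)$ be the shortest prefix $\sigma$ of $\Phi_s^X$ with $X\in T_{k,s}^\sigma$, if there is one. The stage $s$ part of $H_k$ is the event $\sigma(X)\sqsubseteq\tau(Y)$.

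Give each string $u$ of length at most $s$ the weight $\nu_1\{\sigma(X)=u\}+\nu_2\{\tau(Y)=u\}$. The total weight is at most $2$. Order the strings lexicographically, so that the extensions of a string form an interval beginning with that string. Put $\delta=2^{-rk}$, and cut this order greedily into intervals, each of which has weight at most $\delta$ or is a singleton. Any two consecutive intervals together weigh more than $\delta$, so there are at most $5/\delta$ intervals.

Suppose that $\sigma(X)\sqsubseteq\tau(Y)$ and that $\tau(Y)$ lies in the interval $I$. Then either $\sigma(X)$ is a prefix of the first string $u$ of $I$, or $I$ has weight at most $\delta$ and contains $\sigma(X)$. For a given $I$, the first event has measure at most $\nu_1(T_k^u)\le2^{-k}$. The second has measure at most $C\delta^{1/r}=C2^{-k}$, by (\ref{eq:rect}). Therefore
\[
\nu(H_k)\le5(C+1)2^{-(1-r)k}.
\]
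Some $H_k$ thus omits $(R_1,R_2)$, and then $R_1\notin T_k^A$. By Theorem \ref{known}(1), $A$ is $K$-trivial.

By Theorem \ref{known}(5), we may now assume that $A$ is c.e., with enumeration $(A_s)$. As in \cite{BGKNT,GMNT}, we charge its changes to the oracles that they refute. Work in the disjoint union of two copies of $\Sigma^\infty$, with the measure $m=\nu_1+\nu_2$, and apply $\Phi$ on the first copy and $\Psi$ on the second. Let $E_s$ be the set of oracles whose stage $s$ output has a $0$ at a position in $A_s$, and let $E=\bigcup_sE_s$. Let $W_{x,s}$ be the set of oracles outside $E_s$ whose stage $s$ output extends $A_s\uh(x+1)$. As $s\to\infty$, these sets converge pointwise to the set $W_x$ of oracles outside $E$ whose output extends $A\uh(x+1)$.

Use (\ref{eq:solovay}) to choose $f$ with $m(E\setminus E_{f(x)})=O(\Omega-\Omega_x)$. The sets
\[
O_x=\bigcup_{s\ge f(x)}W_{x,s}\ \subseteq\ W_x\cup(E\setminus E_{f(x)})
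\]
are decreasing and uniformly c.e.\ open, and they contain $R_1$ in the first copy and $R_2$ in the second. Apply Lemma \ref{hungry} and (\ref{eq:rect}) to the product of the two parts of $O_x$. This gives $(\Omega-\Omega_x)^r=O(m(O_x))$. Since $r<1$, there are $x_0$ and a rational $\varepsilon>0$ such that
\[
m(W_x)\ge\varepsilon(\Omega-\Omega_x)^r\qquad(x\ge x_0).
\]
We can therefore find computable stages $s_0<s_1<\cdots$ such that $m(W_{x,s_i})>\varepsilon(\Omega_{i+1}-\Omega_x)^r$ for $x_0\le x\le i$. If such an $x$ belongs to $A_{s_{i+1}}\setminus A_{s_i}$, then $W_{x,s_i}\subseteq E_{s_{i+1}}\setminus E_{s_i}$. Apart from finitely many changes below $x_0$, the approximation $(A_{s_i})_i$ thus has total cost at most $2/\varepsilon$ for the cost function $(\Omega_s-\Omega_x)^r$.
\end{proof}

To produce bases we need rectangles at all scales at once.

\begin{definition}
A \emph{tree of rectangles} of depth $n\le\infty$ assigns open sets $U_\sigma,V_\sigma\subseteq\Sigma^\infty$, called \emph{sides}, to each binary string $\sigma$ of length at most $n$. The sides are measured by $\nu_1$ and $\nu_2$, respectively. The set of pairs that \emph{survive to depth $k$} is
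\[
G_k=\bigcup_{|\sigma|=k}\ \bigcap_{\tau\sqsubseteq\sigma}U_\tau\times V_\tau.
\]
An infinite tree is an \emph{$h$-tree} if its sides at depth $k$ have measure $O(2^{-h(k)})$.
\end{definition}

The next proof adapts the covering argument of \cite[Proposition 2.9]{GMN}.

\begin{lemma}\label{survive}
Let $\nu$ be a coupling and $h$ a gauge. If there is a computable $h$-tree with clopen sides and $\inf_k\nu(G_k)>0$, then some $\nu$-random pair witnesses $\B[h]$.
\end{lemma}

\begin{proof}
By taking intersections, we may assume that the sides decrease along paths. Choose a $\Pi^0_1$ class $P$ of random pairs whose measure is so large that it meets every $G_k$. The paths $Z$ such that $P$ meets every $U_{Z\uh k}\times V_{Z\uh k}$ form a nonempty $\Pi^0_1$ class. Let $Z$ be its leftmost member. By compactness, some $(R_1,R_2)\in P$ lies in all the rectangles along $Z$.

Let $Z_s$ be the leftmost string of length $s$ in a computable tree defining this class of paths. The reals $0.Z_s$ are nondecreasing, and $Z_s\uh k=Z\uh k$ for all large $s$. Put $k(x)=\lfloor-\log(\Omega-\Omega_x)\rfloor$. By (\ref{eq:solovay}), there is a computable increasing $f$ with $0.Z-0.Z_{f(x)}=O(2^{-k(x)})$. We may also require $f(x)\ge-\log(\Omega_{x+1}-\Omega_x)\ge k(x)$. The sets
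\[
W_x=\bigcup_{s\ge f(x)}U_{Z_s\uh f(x)}
\]
decrease and contain $R_1$. For $s\ge f(x)$, the string $Z_s\uh k(x)$ takes only $O(1)$ values. Hence $\nu_1(W_x)=O(2^{-h(k(x))})=O(\underline c_h(x))$, and $R_1$ is captured by a $c_h$-test. The same holds for $R_2$, so Theorem \ref{known}(2) applies.
\end{proof}

In the following partial converse, it is important that the path does not depend on $h$.

\begin{lemma}\label{smart}
Let $\nu$ be a coupling and $h$ a gauge with $h(k)\le k$. There is a c.e.\ set $A_h\in\B[h]$ with the following property. For every $\nu$-random pair witnessing $A_h$, there is an $h$-tree with uniformly c.e.\ sides such that the pair lies in $U_{\Omega\uh k}\times V_{\Omega\uh k}$ for all $k$.
\end{lemma}

\begin{proof}
Obtain $A_h$ from Theorem \ref{known}(6). If a random pair $(R_1,R_2)$ witnesses it, then $R_1$ is captured by a test with $\nu_1(W_x)\le C\underline c_h(x)$. Given $\sigma$, wait for an $x$ with $\Omega_x\ge0.\sigma$. Then enumerate into $U_\sigma$ each finite stage of $W_x$ whose measure is verified to be less than $2C2^{-h(|\sigma|)}$. If $\sigma=\Omega\uh k$, then $\Omega-\Omega_x<2^{-k}$, so $U_\sigma=W_x$. Define $V_\sigma$ from $R_2$ in the same way.
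\end{proof}

\section{Common Information and Coupled Randomness}

Let $\vec\alpha=(\alpha^{(0)},\alpha^{(1)},\ldots)$ be a sequence of probability measures on $\Sigma\times\Sigma$. As in \cite{CL}, $\mu[\vec\alpha]$ denotes the measure under which the pairs $(X[n],Y[n])$ are independent with laws $\alpha^{(n)}$. We abbreviate $\B(\mu[\vec\alpha])$ to $\B(\vec\alpha)$, and to $\B(\alpha)$ when every $\alpha^{(n)}$ equals $\alpha$. Subscripts $1$ and $2$ denote marginals, $\mathcal H$ is Shannon entropy, and $\D$ is Kullback--Leibler divergence. We call $\alpha$ \emph{connected} if the bipartite graph on two copies of $\Sigma$ with edge set $\{(a,b)\mid\alpha(a,b)>0\}$ is connected.

\begin{definition}
Let $\alpha$ have positive marginals. For probability measures $\beta$ with $0<\D(\beta\|\alpha)<\infty$, put
\[
\kappa(\beta)=\left(\frac{\D(\beta_1\|\alpha_1)}{\D(\beta\|\alpha)},\ \frac{\D(\beta_2\|\alpha_2)}{\D(\beta\|\alpha)}\right)\in[0,1]^2,
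\]
and let $\mathcal K$ be the closure of the set of these points. The \emph{exponent} of $\alpha$ is
\[
p(\alpha)=\min_{0\le t\le1}\ \max_{z\in\mathcal K}\ \big(tz_1+(1-t)z_2\big).
\]
\end{definition}

Write $p=p(\alpha)$. Conditioning $\alpha$ on its first or second symbol gives a point of $\mathcal K$ with the corresponding coordinate equal to $1$, so $p\ge1/2$. Fix a minimizing $t$, and let $\lambda=(t,1-t)/p$. Then $\lambda_1+\lambda_2=1/p$, and
\begin{equation}\label{eq:hyper}
\Delta(\beta):=\D(\beta\|\alpha)-\lambda_1\D(\beta_1\|\alpha_1)-\lambda_2\D(\beta_2\|\alpha_2)\ge0
\end{equation}
for all $\beta$. This is the entropy form of a hypercontractive inequality \cite{AG,Nair}. Dually, the minimax theorem and Carath\'eodory's theorem give at most three points $z^j\in\mathcal K$ and weights $s_j>0$ such that
\begin{equation}\label{eq:dual}
\sum_js_j=1\qquad\text{and}\qquad\sum_js_jz^j\ge(p,p)\ \text{ coordinatewise}.
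\end{equation}

\begin{observation}\label{mdimbound}
Let $\alpha$ have positive marginals, and let $d=I(\alpha_1:\alpha_2)/\log|\Sigma|$. Then $\lambda_1+d\lambda_2\le1$ and $\lambda_2+d\lambda_1\le1$. Hence $p(\alpha)\ge(1+d)/2$. Moreover, $p(\alpha)=1/2$ if and only if $\alpha=\alpha_1\times\alpha_2$.
\end{observation}

\begin{proof}
Apply (\ref{eq:hyper}) to $\alpha$ conditioned on its first symbol, and average over that symbol. The result is $\lambda_1\mathcal H(\alpha_1)+\lambda_2I(\alpha_1:\alpha_2)\le\mathcal H(\alpha_1)$, which implies the first inequality. The second is symmetric, and adding them bounds $p(\alpha)$. If $\alpha$ is a product, then $\D(\beta\|\alpha)\ge\D(\beta_1\|\alpha_1)+\D(\beta_2\|\alpha_2)$, so $p(\alpha)\le1/2$. Otherwise $d>0$.
\end{proof}

\begin{lemma}\label{compact}
Let $\alpha$ have positive marginals, and let $p=p(\alpha)$.
\begin{enumerate}
\item If $\alpha$ is connected, then $p<1$.
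\item If $\alpha^{(n)}\to\alpha$ and $r>p$, then, for all large $n$, inequality \textup{(\ref{eq:hyper})} holds with $\alpha^{(n)}$ in place of $\alpha$ and $(p/r)\lambda$ in place of $\lambda$.
\end{enumerate}
\end{lemma}

\begin{proof}
For a nonzero signed measure $e$ of total mass $0$ on the support of $\alpha$, put
\[
\kappa'(e)=\lim_{t\to0}\kappa(\alpha+te)=\frac{\big(\sum e_1^2/\alpha_1,\ \sum e_2^2/\alpha_2\big)}{\sum e^2/\alpha}\in\mathcal K.
\]
Suppose that $\alpha^{(n)}\to\alpha$ and that points $\kappa(\beta^{(n)})$, computed relative to $\alpha^{(n)}$, converge to $z\ne0$. We claim that $z$ is coordinatewise at most some $\kappa(\beta)$ or some $\kappa'(e)$.

Pass to a subsequence on which $\beta^{(n)}\to\beta$. If $\beta\ne\alpha$, then the marginal divergences converge and the joint divergence is lower semicontinuous. Since $z\neq0$, we get $\D(\beta\|\alpha)<\infty$ and $z\le\kappa(\beta)$. If $\beta=\alpha$, write $\beta^{(n)}-\alpha^{(n)}=t_ne^{(n)}$, where we may assume that the unit vectors $e^{(n)}$ converge to some $e$. By Taylor's formula, the marginal divergences are $t_n^2(\sum e_i^2/\alpha_i+o(1))/(2\ln2)$, and the joint divergence is at least
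\[
\frac{t_n^2}{2\ln2}\sum\frac{(e^{(n)})^2}{\max\{\alpha^{(n)},\beta^{(n)}\}}.
\]
Since $z\ne0$, the vector $e$ vanishes off the support of $\alpha$, and $z\le\kappa'(e)$. This proves the claim.

A failure of item 2 would give such a limit with $\lambda\cdot z\ge r/p>1$. This is impossible, since $\lambda\cdot z\le1$ on $\mathcal K$.

If $p=1$, then $(1,1)\in\mathcal K$ by (\ref{eq:dual}). The claim, applied to a constant sequence, shows that $(1,1)$ equals some $\kappa(\beta)$ or $\kappa'(e)$. By the equality case of Jensen's inequality, the density $\beta/\alpha$ or $e/\alpha$ is then, on the support of $\alpha$, both a function of the first symbol and a function of the second. If $\alpha$ is connected, this density is constant. That forces $\beta=\alpha$ or $e=0$, a contradiction.
\end{proof}

The next lemma identifies $p(\alpha)$ as the exponent in (\ref{eq:rect}).

\begin{lemma}\label{rectangles}
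Let $\vec\alpha$ converge to a measure $\alpha$ with positive marginals, and let $p=p(\alpha)$.
\begin{enumerate}
\item The measure $\mu[\vec\alpha]$ satisfies \textup{(\ref{eq:rect})} for every $r>p$, and also for $r=p$ if $\vec\alpha$ is constant.
\item If $0<q<p$, then there are positive integers $m,\ell$ and sets $U,V\subseteq\Sigma^m$ with $\alpha_1^m(U)<2^{-q\ell}$, $\alpha_2^m(V)<2^{-q\ell}$, and $\alpha^m(U\times V)>2^{-\ell}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $\nu=\mu[\vec\alpha]$ and $\lambda'=(p/r)\lambda$. Suppose first that (\ref{eq:hyper}) holds with $\lambda'$ for every $\alpha^{(n)}$. Let $U,V$ be clopen with $\nu(U\times V)>0$, and let $Q$ be $\nu$ conditioned on $U\times V$. Apply (\ref{eq:hyper}) to the $Q$-law of each pair of symbols given the preceding pairs. The chain rule and the convexity of divergence give
\[
\log\frac1{\nu(U\times V)}=\D(Q\|\nu)\ge\sum_{i=1}^2\lambda_i'\D(Q_i\|\nu_i)\ge\lambda_1'\log\frac1{\nu_1(U)}+\lambda_2'\log\frac1{\nu_2(V)}.
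\]
This is (\ref{eq:rect}) with $C=1$, and it extends to open sets by taking limits. In general, Lemma \ref{compact} lets us apply this argument after conditioning on a fixed finite number of initial coordinates. That changes only $C$.

For item 2, use (\ref{eq:dual}) to choose $t\in(0,1)$ and measures $\beta^j$ such that both coordinates of $t\sum_js_j\kappa(\beta^j)$ exceed $q$. Take $\lfloor t\ell s_j/\D(\beta^j\|\alpha)\rfloor$ coordinates with law $\beta^j$ for each $j$. Let $m$ be their total number and $Q$ their product law. Put
\[
U=\{x\mid Q_1(x)>2^{q\ell}\alpha_1^m(x)\},\qquad V=\{y\mid Q_2(y)>2^{q\ell}\alpha_2^m(y)\}.
\]
The bounds on the sides are immediate. By the law of large numbers, with $Q$-probability tending to $1$ as $\ell\to\infty$, a pair lies in $U\times V$ and has $Q/\alpha^m=2^{t\ell+o(\ell)}$. Hence $\alpha^m(U\times V)\ge2^{-t\ell-o(\ell)}$, which suffices for large $\ell$.
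\end{proof}

We can now prove our main theorem.

\begin{theorem}\label{main}
Let $\vec\alpha$ be a computable sequence of probability measures on $\Sigma\times\Sigma$ whose limit $\alpha$ exists and has positive marginals.
\begin{enumerate}
\item If $\alpha$ is not connected, then every set belongs to $\B(\vec\alpha)$.
\item If $\alpha$ is connected, then $1/2\le p(\alpha)<1$, every member of $\B(\vec\alpha)$ is $K$-trivial, and
\[
\B_q\subseteq\B(\vec\alpha)\subseteq\B_r
\]
for all rationals $0<q<p(\alpha)<r<1$. For each such $q$, a single random pair witnesses $\B_q$. If $\vec\alpha$ is constant and $p(\alpha)$ is computable, then also $\B(\alpha)\subseteq\B_{p(\alpha)}$.
\end{enumerate}
\end{theorem}

\begin{proof}
Suppose that $\alpha$ is not connected. Let $\chi_1,\chi_2:\Sigma\to\{0,1\}$ be the indicators of the two sides of one component. Then $\chi_1(a)=\chi_2(b)$ on the support of $\alpha$, and both values have positive probability. Choose a computable increasing sequence $n_i$ with $\alpha^{(n_i)}\{\chi_1(a)\ne\chi_2(b)\}<2^{-i}$. The map $(X,Y)\mapsto(\chi_1(X[n_i]))_i$ sends $\mu[\vec\alpha]$ to a computable atomless measure $\pi$.

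By the Ku\v cera--G\'acs theorem, any given set is computable from a $\pi$-random sequence. Every $\pi$-random sequence is the image of a random pair $(R_1,R_2)$, by the principle of no randomness from nothing (see \cite{BP}). The effective Borel--Cantelli lemma gives $\chi_1(R_1[n_i])=\chi_2(R_2[n_i])$ for all but finitely many $i$. Thus the pair witnesses the given set.

Now suppose that $\alpha$ is connected. The bounds on $p(\alpha)$ were proved above. The $K$-triviality of the bases and the upper inclusions follow from Theorem \ref{upper} and Lemma \ref{rectangles}(1).

For the lower inclusion, take $m,\ell,U,V$ from Lemma \ref{rectangles}(2). Since $\alpha^{(n)}\to\alpha$, there is a $\theta>2^{-\ell}$ such that, on every sufficiently late block of $m$ coordinates, $U\times V$ has measure at least $\theta$ and its sides have measure at most $2^{-q\ell}$. Computably assign disjoint such blocks to the nonempty binary strings whose lengths are divisible by $\ell$. Let $U_\sigma$ be the set of sequences that lie in $U$ on every block assigned to a prefix of $\sigma$, and define $V_\sigma$ likewise. This is an $h$-tree for $h(k)=qk$. The surviving strings of lengths $0,\ell,2\ell,\ldots$ dominate a Galton--Watson process with mean offspring $2^\ell\theta>1$. Hence $\inf_k\mu[\vec\alpha](G_k)>0$, and Lemma \ref{survive} applies.
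\end{proof}

In the connected case there are only countably many bases. Since the upper cone of a noncomputable set is null, almost every pair witnesses only computable sets. Theorem \ref{main} describes how far an individual random pair can depart from this behavior.

\begin{example}\label{bits}
Let $\Sigma=\{0,1\}$ and $0\le\rho<1$. Let $\alpha$ give mass $(1+\rho)/4$ to each of $(0,0)$ and $(1,1)$, and mass $(1-\rho)/4$ to each of the other pairs. Bonami's inequality (see \cite{OD}) says that
\[
\E_\alpha\big[(f(X)g(Y))^{1/(1+\rho)}\big]\le1
\]
for nonnegative $f,g$ of mean $1$. Taking $f=\beta_1/\alpha_1$ and $g=\beta_2/\alpha_2$ and applying Jensen's inequality gives $\D(\beta_1\|\alpha_1)+\D(\beta_2\|\alpha_2)\le(1+\rho)\D(\beta\|\alpha)$. Conversely, if $e$ has mass $1$ at $(0,0)$ and mass $-1$ at $(1,1)$, then both coordinates of $\kappa'(e)$ equal $(1+\rho)/2$. Therefore
\[
p(\alpha)=\frac{1+\rho}2,
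\]
the probability that the two bits agree. By (\ref{eq:CL}), the corresponding mutual dimension is $1$ minus the binary entropy of $p(\alpha)$.
\end{example}

Since the classes $\B_q$ increase strictly, Observation \ref{mdimbound} gives the following interpretation of mutual dimension.

\begin{corollary}
Let $\vec\alpha$ be as in Theorem \ref{main}, and let $d$ be the mutual dimension of its random pairs. Then $\B_q\subseteq\B(\vec\alpha)$ for all rationals $0<q<(1+d)/2$. Moreover, $d=0$ if and only if $\B(\vec\alpha)\subseteq\B_r$ for all rationals $r\in(1/2,1)$.
\end{corollary}

We end this section by showing that the bases detect dependence even when $d=0$. A sequence $\vec\alpha$ is \emph{strongly positive} if the numbers $\alpha^{(n)}(a,b)$ are bounded away from $0$. Let $\vec\alpha$ be computable and strongly positive, and put $\nu=\mu[\vec\alpha]$ and $\nu^*=\nu_1\times\nu_2$. Kakutani's dichotomy \cite{Kak}, in the effective form of van Lambalgen and Vovk (see \cite[section 3]{CL}), leaves two possibilities. Either $\nu$ and $\nu^*$ are equivalent and have the same random pairs, or they are singular and have no random pair in common. In the first case the $\nu$-random pairs are independently random.

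\begin{theorem}\label{kakutani}
Let $\vec\alpha$ be computable and strongly positive. Then some random pair witnesses $\B_{1/2}$. Moreover, $\B(\vec\alpha)=\B_{1/2}$ if and only if the random pairs are independently random.
\end{theorem}

\begin{proof}
Strong positivity gives a computable refining sequence of finite partitions $\mathcal Q_k$ whose cells are products of two cylinders, each of marginal measure $\Theta(2^{-k})$. Let $M_k=\nu^*(Q)/\nu(Q)$, where $Q\in\mathcal Q_k$ is the cell containing a given pair. This is a nonnegative $\nu$-martingale, so it is almost surely bounded.

In the equivalent case, put $g=0$. In the singular case, $M_k\to0$ almost surely, so $\E\sqrt{M_k}\to0$. Compute $1\le k_1<k_2<\cdots$ with $\E\sqrt{M_{k_j}}<4^{-j}$, and let $g(k)$ be the number of $j$ with $k_j\le k$. The maximal inequality for the supermartingale $\sqrt{M_k}$ gives $\nu\{\sup_{k\ge k_j}\sqrt{M_k}>2^{-j}\}\le2^{-j}$. In both cases, therefore, $g(k)\le k$ and $\sup_k2^{g(k)}M_k<\infty$ almost surely.

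Choose a rational $\varepsilon>0$ such that, with positive probability, the cells containing a pair satisfy $\nu(Q)>2\varepsilon2^{g(k)-2k}$ for all $k$. Computably declare cells \emph{heavy}, in such a way that all cells satisfying this inequality are heavy and all heavy cells satisfy $\nu(Q)>\varepsilon2^{g(k)-2k}$. Represent the cells by nested closed subintervals of $[0,1]$ of lengths $\nu(Q)$, with disjoint interiors at each level. Put
\[
h(n)=\max\{k\mid2k-g(k)\le n\}.
\]
For $\sigma$ of length $n$, compute a list of heavy cells in $\mathcal Q_{h(n)}$ that includes all those whose intervals meet $[0.\sigma,0.\sigma+2^{-n}]$, and only those whose intervals come within $2^{-n}$ of it. These intervals have length at least $\varepsilon2^{-n}$, so the list has $O(1)$ entries. Let $U_\sigma$ and $V_\sigma$ be the unions of their first and second sides.

This is an $h$-tree. A pair whose cells are all heavy survives along the binary expansion of the common point of their intervals. By Lemma \ref{survive}, some random pair witnesses $\B[h]$. Since $h(n)\ge\lfloor n/2\rfloor$, this class contains $\B_{1/2}$.

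In the singular case, $h(n)-n/2\to\infty$, so the containment is proper by Theorem \ref{known}(3) and (4). In the equivalent case, $\B(\nu)=\B(\nu^*)\subseteq\B_{1/2}$ by Theorem \ref{upper}.
\end{proof}

For example, Case and Lutz couple the $n$th bits as in Example \ref{bits} with correlation $1/\sqrt{n+2}$. The resulting pairs have mutual dimension $0$ and are not independently random. By Theorem \ref{kakutani}, one of these pairs witnesses a set that no independently random pair witnesses.

\section{The Critical Level}

Until Corollary \ref{equiv}, we fix a computable, positive probability measure $\alpha$ on $\Sigma\times\Sigma$ that is not a product. We write $\nu$ for its i.i.d.\ coupling and $p$ for $p(\alpha)$. We keep $\lambda$, $\Delta$, $z^j$, and $s_j$ from (\ref{eq:hyper}) and (\ref{eq:dual}). Implied constants in the lemmas depend only on $\alpha$.

\begin{lemma}\label{interior}
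The number $p$ is computable, and $0<\lambda_1,\lambda_2<1$. There is an $\eta\in(0,1)$ such that $\Delta(\beta)\ge\eta$ whenever some entry of $\beta$ is less than $\eta$.
\end{lemma}

\begin{proof}
By Taylor's formula, $\kappa(\alpha+te)=\kappa'(e)+O(t)$ uniformly over unit vectors $e$. Restricting the definition of $p$ to $\|\beta-\alpha\|\ge\delta$ therefore changes it by $O(\delta)$. The restricted value can be approximated on a grid, so $p$ is computable.

Observation \ref{mdimbound} gives $\lambda_1,\lambda_2\le1$, and Lemma \ref{compact} gives $\lambda_1+\lambda_2>1$. Hence both are positive. Since $d>0$, the observation then gives $\lambda_1,\lambda_2<1$.

If $\beta$ has a zero entry, then it has a zero entry $(a,b)$ with $\beta_1(a)+\beta_2(b)>0$. Mixing in a point mass at $(a,b)$ with weight $t$ changes $\Delta$ by at most $(1-\max_i\lambda_i)\,t\log t+O(t)$, which is negative for small $t$. Thus $\Delta(\beta)>0$. The last assertion follows by continuity and compactness.
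\end{proof}

We call $\beta$ \emph{thin} if some entry is less than $\eta$. For rational $b>0$, define the gauge
\[
h_b(k)=\max\{0,\ pk-bk^{1/3}\}.
\]
Up to a constant factor, its cost is $t^p2^{b(\log(1/t))^{1/3}}$, where $t=\Omega_s-\Omega_x$.

We construct two kinds of finite trees. The first is fairly efficient at every depth, and the second is very efficient at one depth.

\begin{lemma}\label{finite}
There is a positive integer $C$ such that, for every sufficiently large integer $w$, there are clopen trees of depth $n=w^3$ of each of the following kinds.
\begin{enumerate}
\item The sides at each depth $k$ have measure less than $2^{-pk+Cw}$, and $\nu(G_n)>2^{-Cw}$.
\item The sides at depth $n$ have measure less than $2^{-pn+C}$, and $\nu(G_n)>n^{-C}$.
\end{enumerate}
In both trees the rectangle at the root is the whole space.
\end{lemma}

\begin{proof}
Since $\lambda\cdot z\le1$ on $\mathcal K$ and $\lambda\cdot(p,p)=1$, (\ref{eq:dual}) forces $\lambda\cdot z^j=1$ for each $j$. Choose $\beta^j$ with $\kappa(\beta^j)$ within $1/n$ of $z^j$, and put $D_j=\D(\beta^j\|\alpha)$. Then $D_j=O(1)$ and $\Delta(\beta^j)=O(1/n)$, so $\beta^j$ is not thin when $n$ is large. Pinsker's inequality now gives
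\begin{equation}\label{eq:coeff}
|\log(\beta^j/\alpha)|=O(\sqrt{D_j})
\end{equation}
entrywise, and the same bound holds for the marginals.

Assign disjoint finite sets of coordinates to the nonempty strings of length at most $n$, and give each coordinate a type $j$. Do this so that the prefixes of each string of length $k$ together have $m_j(k)=\lfloor ks_j/D_j\rfloor$ coordinates of type $j$. Let $\Lambda_\sigma(X,Y)$ be the sum of $\log(\beta^j/\alpha)(X[i],Y[i])$ over the coordinates $i$ assigned to prefixes of $\sigma$, where $j$ is the type of $i$. Define $\Lambda^1_\sigma(X)$ and $\Lambda^2_\sigma(Y)$ in the same way from the marginals. Call a string $\sigma$ of length $k$ \emph{$u$-balanced} if
\[
|\Lambda_\sigma-k|\le u,\qquad\Lambda_\sigma^1\ge pk-u,\qquad\Lambda_\sigma^2\ge pk-u.
\]
The last two conditions define a rectangle. By Markov's inequality, its sides have measure at most $2^{-pk+u}$.

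Fix a leaf, and let $Q$ be the law under which the type $j$ coordinates on its path are drawn from $\beta^j$. At depth $k$ on this path, the $Q$-mean of $\Lambda$ is $k+O(1)$, and those of $\Lambda^1$ and $\Lambda^2$ are at least $pk-O(1)$. We claim that, for a suitable constant $C_0$,
\begin{align}
Q\{\text{every prefix of the leaf is $C_0w$-balanced}\}&\ge2^{-O(w)},\label{eq:tube}\\
Q\{\text{the leaf is $C_0$-balanced}\}&\ge n^{-O(1)}.\label{eq:local}
\end{align}
Let $\xi_M$ be the vector of symbol counts in $M$ draws from $\beta^j$, minus its mean. Stirling's formula gives a constant $c>0$, uniform over measures that are not thin, such that
\begin{equation}\label{eq:stirling}
\Pr\{\|\xi_M-y\|_\infty\le u\}\ge c\,(u/\sqrt M)^{|\Sigma|^2-1}
\end{equation}
whenever $M$ is large, $1\le u\le\sqrt M$, and $y$ has sum $0$ and $\|y\|_\infty\le\sqrt M$. Taking $M=m_j(n)$, $y=0$, and $u=1+D_j^{-1/2}$, and using (\ref{eq:coeff}) and the independence of the types, proves (\ref{eq:local}).

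For (\ref{eq:tube}), divide the type $j$ draws into at most $w$ blocks of length $M=\lceil w^2/D_j\rceil$, padding the last block if necessary. If the centered count has norm at most $\sqrt M$ at the start of a block, then by (\ref{eq:stirling}) the same holds at its end with probability at least $c$. By Kolmogorov's inequality, the count moves by $O(\sqrt M)$ within the block, except with probability at most $c/2$. With probability at least $(c/2)^w$, the centered count is thus $O(w/\sqrt{D_j})$ throughout. Now (\ref{eq:coeff}) gives (\ref{eq:tube}).

For the first tree, use the rectangles above with $u=C_0w$. Call a leaf \emph{good} if all its prefixes are $C_0w$-balanced, and let $N$ be the number of good leaves. The density of $Q$ with respect to $\nu$ is $2^{\Lambda}$, so (\ref{eq:tube}) gives $\E_\nu N\ge2^{-O(w)}$. Condition on the coordinates along the path to a good leaf. At most $2^k$ leaves branch from this path $k$ levels before its end. For one of them to be good, $\Lambda$ must increase by at least $k-2C_0w$ on fresh coordinates, which has probability at most $2^{-k+2C_0w}$. Hence $\E N^2\le(n+1)2^{2C_0w}\E N$, and
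\[
\nu(G_n)\ge\frac{(\E N)^2}{\E N^2}\ge2^{-O(w)}.
\]

For the second tree, take the rectangle of a leaf with $u=C_0$. By (\ref{eq:local}), it has measure at least $2^{-n}n^{-O(1)}$. Put copies of it, on disjoint sets of coordinates, at the $2^n$ leaves, and put the whole space at all other nodes. By independence, $\nu(G_n)\ge n^{-O(1)}$.
\end{proof}

\begin{lemma}\label{infinite}
There are an integer $b\ge1$, a gauge $h^*$ with $h^*(k)\le pk$, and a computable increasing sequence $n_j$ with
\[
h^*(n_j)\ge pn_j-O(\log^2n_j),
\]
such that each of the classes $\B[h_b]$ and $\B[h^*]$ is witnessed by a $\nu$-random pair.
\end{lemma}

\begin{proof}
The inequalities in Lemma \ref{finite} are strict, so its trees can be found by search. For each kind of tree, we build an infinite tree in stages $j\ge j_0$, where $j_0\ge1$ is large. Stage $j$ begins with $e_j$ levels at which the rectangles do not change. Above each resulting node, it plants a copy of the finite tree of depth $8^j$ on fresh coordinates, and intersects the rectangles of that copy with the rectangle at the node.

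Take $e_j=C2^j+j$ for the first kind and $e_j=3Cj+j$ for the second. A node surviving to the start of stage $j$ has $2^{e_j}$ independent copies above it, and they all die with probability at most $\exp(-2^j)$. The sum of these bounds is less than $1$, so $\inf_k\nu(G_k)>0$.

For the first kind, a side at depth $k$ in stage $j$ has measure at most $2^{-pk+O(2^j)}$, and $k\ge8^{j-1}$ unless $j=j_0$. This is an $h_b$-tree for large $b$. For the second kind, let $n_j$ be the depth at the end of stage $j$, and put $h^*(k)=\sum_{j:\,n_j\le k}(p8^j-C)$. This gives an $h^*$-tree with $h^*(n_j)=pn_j-O(j^2)$. Apply Lemma \ref{survive} to both trees.
\end{proof}

The next lemma shows that no tree can combine the two kinds of efficiency. In outline, efficiency at all depths confines about $n^{1/3}$ nearly orthogonal linear statistics of $X$ to short intervals. Great efficiency at the last depth makes the symbols of $X$ nearly independent given $Y$ and the surviving path. These two properties are incompatible.

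\begin{lemma}\label{obstruct}
For every $B\ge1$ there is an $\varepsilon\in(0,1]$ such that the following holds for all large $n$. If a tree has sides of measure at most $2^{-pk+Bn^{1/3}}$ at each depth $k\le n$, and at most $2^{-pn+\varepsilon n^{1/3}}$ at depth $n$, then
\[
\nu(G_n)\le2^{-\varepsilon n^{1/3}}.
\]
\end{lemma}

\begin{proof}
Put $w=Bn^{1/3}$ and $w'=\varepsilon n^{1/3}$. Let $w_k=w$ for $k<n$, and let $w_n=w'$. Suppose that $\nu(G_n)>2^{-w'}$. We show that $\varepsilon\ge c/B^2$ for a constant $c>0$ depending only on $\alpha$.

By shrinking the sides, we may assume that they depend on only $N$ coordinates. Draw $(X,Y)$ from $\alpha^N$ conditioned on $G_n$, and let $Z$ be the first leaf along whose path this pair survives. Write $X_i$ for $X[i]$. Let $\mathcal F_i^k$ be generated by $(Z\uh k,X_{<i},Y_{<i})$. Define the random measures
\begin{align*}
\beta_i^k&=\text{the law of }(X_i,Y_i)\text{ given }\mathcal F_i^k,\\
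\gamma_i^k&=\text{the law of }(X_i,Y_i)\text{ given }(Z\uh k,Y_{<i}),
\end{align*}
and let $u_i^k$ and $v_i^k$ be their respective first marginals.

\medskip\noindent\emph{Step 1: entropy estimates.} Put
\begin{align*}
a_k&=\sum_i\log\frac{u_i^k(X_i)}{\alpha_1(X_i)},&
\bar a_k&=\sum_i\log\frac{v_i^k(X_i)}{\alpha_1(X_i)},\\
P_k&=\sum_i\E\D(\beta_i^k\|\alpha),&
P_k'&=\sum_i\E\D((\gamma_i^k)_2\|\alpha_2),
\end{align*}
and $T_k=\sum_i\E\D(\beta_i^k\|\gamma_i^k)$. The chain rule gives
\[
P_k=I(X,Y;Z\uh k)-\log\nu(G_n)\le k+w'.
\]
It also shows that $P_k'$ is the mean divergence from $\alpha_2^N$ of the law of $Y$ given $Z\uh k$. This law is supported on $V_{Z\uh k}$, so $P_k'\ge pk-w_k$. Summing over the pairs $(x,y)$ that can occur when $Z\uh k=\sigma$, we also have
\[
\E[2^{-a_k}\mid Z\uh k=\sigma]=\sum_{x,y}\prod_i\alpha_1(x_i)\Pr(y_i\mid\sigma,x_{\le i},y_{<i})\le\nu_1(U_\sigma).
\]
Hence $\E2^{-a_k}\le2^{-pk+w_k}$, and $\E a_k\ge pk-w_k$ by Jensen's inequality. Since $\lambda_1+\lambda_2=1/p\le2$, it follows that
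\[
\delta_k:=P_k-\lambda_1\E a_k-\lambda_2P_k'\le3w_k.
\]

We bound $\delta_k$ from below in two ways. Note that $\E a_k=\sum_i\E\D(u_i^k\|\alpha_1)$ and that $\gamma_i^k$ is a conditional expectation of $\beta_i^k$. Convexity gives $\delta_k\ge\sum_i\E\Delta(\beta_i^k)\ge0$. Moreover,
\[
P_k=T_k+\sum_i\E\D(\gamma_i^k\|\alpha)\qquad\text{and}\qquad\E(a_k-\bar a_k)=\sum_i\E\D(u_i^k\|v_i^k)\le T_k,
\]
so
\[
\delta_k\ge(1-\lambda_1)T_k+\sum_i\E\Delta(\gamma_i^k).
\]
By Lemma \ref{interior}, these estimates give
\begin{equation}\label{eq:deficit}
T_k=O(w_k),\qquad\E\,\#\{i\mid\gamma_i^k\text{ is thin}\}=O(w_k),\qquad\E a_k=pk+O(w_k).
\end{equation}
A random variable $\zeta$ with $\E2^{-\zeta}\le1$ satisfies $\E|\zeta|\le\E\zeta+2$. This applies to $a_k-pk+w_k$. It also applies to $a_k-\bar a_k$, because each ratio $v_i^k(X_i)/u_i^k(X_i)$ has conditional mean at most $1$ given $\mathcal F_i^k$. Therefore
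\begin{equation}\label{eq:confined}
\E|\bar a_k-pk|=O(w).
\end{equation}

\medskip\noindent\emph{Step 2: the confined statistics.} Regard $u^k$ and $v^k$ as arrays indexed by pairs $(i,a)$ with $a\in\Sigma$, and use the Euclidean inner product on such arrays. Let $\chi(i,a)$ be the indicator of $X_i=a$. Pinsker's inequality and (\ref{eq:deficit}) give
\begin{equation}\label{eq:uv}
\E\|u^k-v^k\|^2=O(w).
\end{equation}
If the $i$th row of a bounded random array $y$ is $\mathcal F_i^k$-measurable for each $i$, then $\ip y{\chi-u^k}$ is a sum of martingale differences. Hence
\begin{equation}\label{eq:mart}
\E\ip y{\chi-u^k}^2\le\E\|y\|^2.
\end{equation}

Put $L=\lceil\Gamma w^2\rceil$ and $J=\lfloor n/L\rfloor$, where $\Gamma\ge1$ is a large constant to be chosen in terms of $\alpha$. The implied constants below do not depend on $\Gamma$. Since $w^3\ge n$, we have $J^3\le n$ and $J^2w\le n$. Fix a twice continuously differentiable function $\phi$ on $[0,1]$ that agrees with $\log$ on $[\eta,1]$. Applying $\phi$ entrywise, define
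\[
g_j=\phi(v^{jL})-\phi(v^{(j-1)L})\qquad(1\le j\le J).
\]
Each $g_j$ has bounded entries and is a function of $(Y,Z)$. Replacing $\log v_i^k(X_i)$ by $\phi(v_i^k(X_i))$ causes an error only when $\gamma_i^k$ is thin. The conditional mean of the absolute error is then $\sum_av_i^k(a)|\log v_i^k(a)-\phi(v_i^k(a))|=O(1)$. Thus (\ref{eq:deficit}) and (\ref{eq:confined}) give
\begin{equation}\label{eq:stat}
\E|\ip{g_j}\chi-pL|=O(w).
\end{equation}

\medskip\noindent\emph{Step 3: near orthogonality.} We claim that
\begin{equation}\label{eq:riesz}
\E\max_{\pm}\Big\|\sum_{j=1}^J\pm g_j\Big\|^2=O(n),
\end{equation}
where the maximum is over all choices of signs. For each $i$, the sequence $(u_i^k)_k$ is a martingale. Its increments $e_j=u^{jL}-u^{(j-1)L}$ therefore satisfy
\[
\sum_j\E\|e_j\|^2\le\sum_i\E\|u_i^{JL}-\alpha_1\|^2=O(\E a_{JL})=O(n).
\]
Use Taylor's formula to write $g_j=f_j+q_j+r_j$. Here $f_j=\phi'(u^{(j-1)L})e_j$ and $|q_j|=O(e_j^2)$, both entrywise, and $r_j$ is the error from replacing $v$ by $u$. It suffices to prove (\ref{eq:riesz}) for each of the three parts.

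By (\ref{eq:uv}), $\E(\sum_j\|r_j\|)^2=O(J^2w)=O(n)$.

For each entry $(i,a)$, Burkholder's inequality gives
\[
\E\Big(\sum_je_j(i,a)^2\Big)^2=O\Big(\E\big(u_i^{JL}(a)-u_i^0(a)\big)^4\Big)=O\Big(\sum_j\E e_j(i,a)^2\Big),
\]
where the last step uses that the entries lie in $[0,1]$. Summing over $(i,a)$ handles the $q_j$.

Finally, let $j<l$. Then $\ip{f_j}{f_l}=\ip y{e_l}$, where the $i$th row of $y=f_j\phi'(u^{(l-1)L})$ is $\mathcal F_i^{(l-1)L}$-measurable. Since $e_l=(\chi-u^{(l-1)L})-(\chi-u^{lL})$, two applications of (\ref{eq:mart}) give $\E|\ip{f_j}{f_l}|=O((\E\|e_j\|^2)^{1/2})$. By Cauchy--Schwarz,
\[
\sum_{j,l}\E|\ip{f_j}{f_l}|=O(n+J\sqrt{Jn})=O(n).
\]
This handles the $f_j$ and proves (\ref{eq:riesz}). In particular, $\E\|g_j\|^2=O(n)$.

\medskip\noindent\emph{Step 4: the size of the coefficients.} Let $o_{j,i}=\max_ag_j(i,a)-\min_ag_j(i,a)$, and put $S_j=\sum_io_{j,i}^2$. By (\ref{eq:uv}), (\ref{eq:mart}), and (\ref{eq:stat}),
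\[
\E|\ip{g_j}{v^{jL}}-pL|=O(w+\sqrt n+\sqrt{nw})=O(w^2).
\]
Suppose that neither $\gamma_i^{jL}$ nor $\gamma_i^{(j-1)L}$ is thin, and write $v=v_i^{jL}$ and $v'=v_i^{(j-1)L}$. Then row $i$ contributes
\[
\D(v\|v')\le\sum_a(v(a)-v'(a))\log\frac{v(a)}{v'(a)}=O\Big(\max_ag_j(i,a)^2\Big)=O(o_{j,i}^2)
\]
to $\ip{g_j}{v^{jL}}$. The last estimate holds because $0$ lies between the least and greatest values of $\log(v/v')$. The remaining rows contribute $O(1)$ each, and their expected number is $O(w)$. Thus $pL$ is at most $O(S_j)$ plus a nonnegative error of mean $O(w^2)=O(L/\Gamma)$. For large $\Gamma$, Markov's inequality gives
\begin{equation}\label{eq:large}
\Pr\{S_j\ge c_1L\}\ge3/4,
\end{equation}
where $c_1>0$ does not depend on $\Gamma$.

\medskip\noindent\emph{Step 5: fluctuations given $(Y,Z)$.} Let $\theta_i$ be the law of $X_i$ given $(Y,Z,X_{<i})$. Let $\pi_i$ be the law of the first symbol under $\gamma_i^n$, given that the second symbol is $Y_i$. The array $\pi$ is a function of $(Y,Z)$. Since $\Pr(Y\mid Z)=\prod_i(\gamma_i^n)_2(Y_i)$, we have
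\[
\prod_i\frac{\theta_i(X_i)}{\pi_i(X_i)}=\prod_i\frac{\beta_i^n(X_i,Y_i)}{\gamma_i^n(X_i,Y_i)}.
\]
Hence $\sum_i\E\D(\theta_i\|\pi_i)=T_n$, and Pinsker's inequality gives
\begin{equation}\label{eq:drift}
\E\|\theta-\pi\|^2=O(w').
\end{equation}
Let $F$ be the number of $i$ for which some entry of $\theta_i$ is less than $\eta/2$. All entries of $\pi_i$ are at least $\eta$ unless $\gamma_i^n$ is thin. By (\ref{eq:deficit}) and (\ref{eq:drift}), $\E F=O(w)$.

Write $\E'$ for expectation given $(Y,Z)$. Under this conditioning $g_j$ is fixed, and $M_j=\ip{g_j}{\chi-\theta}$ is a sum of martingale differences. The $i$th difference is bounded by $o_{j,i}=O(1)$. Its conditional variance is at least $\eta o_{j,i}^2/4$ unless $i$ is counted by $F$. Therefore, using Burkholder's inequality for the fourth moment,
\[
\E'M_j^2\ge\eta S_j/4-O(\E'F),\qquad\E'M_j^4=O(S_j^2).
\]
By (\ref{eq:large}), with probability at least $1/2$ we have both $S_j\ge c_1L$ and $\E'F=O(w)$. Since $w/L\to0$, H\"older's inequality shows that, on this event and for large $n$,
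\[
\E'|M_j|\ge\frac{(\E'M_j^2)^{3/2}}{(\E'M_j^4)^{1/2}}\ge c_2\sqrt L,
\]
where $c_2>0$ does not depend on $\Gamma$.

Since $\E'M_j=0$, we have $\E'|M_j-t|\ge\frac12\E'|M_j|$ for every function $t$ of $(Y,Z)$. Take $t=pL-\ip{g_j}\pi$, so that
\[
M_j-t=\big(\ip{g_j}\chi-pL\big)-\ip{g_j}{\theta-\pi}.
\]
By (\ref{eq:stat}), a sufficiently large choice of $\Gamma$ gives
\[
\E|\ip{g_j}{\theta-\pi}|\ge\frac{c_2}4\sqrt L-O(w)\ge\frac{c_2}8\sqrt L.
\]
Sum over $j$, and apply Cauchy--Schwarz with (\ref{eq:riesz}) and (\ref{eq:drift}):
\[
\frac{c_2}8J\sqrt L\le\E\Big[\|\theta-\pi\|\,\max_\pm\Big\|\sum_j\pm g_j\Big\|\Big]=O(\sqrt{nw'}).
\]
For large $n$ we have $J\ge n/(2L)$, so $n/L=O(w')$. Since $\Gamma$ depends only on $\alpha$, this says that $\varepsilon\ge c/B^2$. Any smaller $\varepsilon$ satisfies the lemma.
\end{proof}

We now combine the constructions with the obstruction.

\begin{theorem}\label{critical}
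Let $\alpha$ be a computable, positive probability measure on $\Sigma\times\Sigma$ that is not a product. There are rationals $0<a<b$ for which the following hold.
\begin{enumerate}
\item $\B[h_b]\subsetneq\B(\alpha)\subsetneq\B_{p(\alpha)}$.
\item Some c.e.\ set in $\B[h_a]$ is not in $\B(\alpha)$.
\item There are c.e.\ sets $A,A'\in\B(\alpha)$ with $A\oplus A'\notin\B(\alpha)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Take $b$, $h^*$, and $n_j$ from Lemma \ref{infinite}. Take $\varepsilon$ from Lemma \ref{obstruct} with $B=1$, and choose a rational $a\in(0,\varepsilon)$.

Suppose that a random pair witnesses the set $A_{h_a}$ of Lemma \ref{smart}. Then it lies in every $G_n$ of an $h_a$-tree with uniformly c.e.\ sides. For large $n$, Lemma \ref{obstruct} gives $\nu(G_n)\le2^{-\varepsilon n^{1/3}}$. A subsequence of the $G_n$ is thus a Martin-L\"of test capturing the pair, a contradiction. This proves item 2.

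Let $A=A_{h_b}$ and $A'=A_{h^*}$. Both are bases by Lemma \ref{infinite}. Suppose that one random pair witnesses both. Lemma \ref{smart} gives an $h_b$-tree and an $h^*$-tree in which the pair survives along the same path $\Omega$. Intersect the corresponding sides of these trees. The pair survives in the resulting tree as well. Since $\log^2n_j=o(n_j^{1/3})$, this tree satisfies the hypotheses of Lemma \ref{obstruct} with $B=b+1$ and $n=n_j$ for all large $j$. The sets $G_{n_j}$ again yield a Martin-L\"of test capturing the pair. This proves item 3.

The inclusions in item 1 follow from Lemma \ref{infinite} and Theorem \ref{main}. The second is proper by item 2, since $\B[h_a]\subseteq\B_p$. The first is proper because a single random pair witnesses $\B[h_b]$, which contains $A$ and therefore cannot contain $A'$.
\end{proof}

We have not determined the best constants $a$ and $b$, or the critical behavior of connected measures with zero entries. For positive measures, we can say exactly when the structure found in \cite{GMN} persists.

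\begin{corollary}\label{equiv}
For a computable, positive probability measure $\alpha$ on $\Sigma\times\Sigma$, the following are equivalent.
\begin{enumerate}
\item The pairs that are random with respect to $\alpha$ have mutual dimension $0$.
\item $\B(\alpha)=\B_r$ for some computable $r\in(0,1]$.
\item $\B(\alpha)$ is the class of sets obeying some cost function.
\item A single random pair witnesses $\B(\alpha)$.
\item $\B(\alpha)$ is closed under join.
\end{enumerate}
\end{corollary}

\begin{proof}
By (\ref{eq:CL}), item 1 says that $\alpha$ is a product. In that case, Theorems \ref{kakutani} and \ref{known}(4) give items 2, 3, and 4. Each of these implies item 5. By Theorem \ref{critical}, item 5 fails when $\alpha$ is not a product.
\end{proof}

\end{document}
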